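\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MN}{M^{\mathrm{NN}}}
\newcommand{\mN}{m_\oplus^{\mathrm{NN}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Deep Fr\'echet Neural Networks: An Elementary Proof of Universal Approximation with Three Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Fr\'echet neural networks (DFNNs) predict a response in a metric space by applying global Fr\'echet regression to the last hidden layer of a ReLU network. Kim, Chen and Dubey introduced them and gave a universal approximation theorem for the conditional Fr\'echet mean. We prove this theorem from first principles in about one page. We write down a network with three hidden layers whose last layer generates a partition of unity close to a family of indicator functions. Its Gram matrix is diagonally dominant, which gives both the uniform and the in-probability statements. No earlier approximation theorem, uniform eigenvalue bound or weight bound is used, and the network does not depend on the response. Two examples show how the hypotheses of the original theorem must be read.
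\end{abstract}

\section{Introduction}\label{sec:intro}

Many regression problems have responses, such as distributions, networks or covariance matrices, that can be compared by a distance but have no suitable linear structure. The usual regression target is then the conditional Fr\'echet mean \citep{frec,pete}. Global Fr\'echet regression \citep{pete} models this target by an analogue of linear regression, and so has the limited flexibility of a linear model.

Neural networks have been used to relax this restriction. \citet{iao} combine them with a low-dimensional representation of the regression function, and \citet{zhou} use them to generate the nonnegative weights of a Fr\'echet mean. The deep Fr\'echet neural network (DFNN) of \citet{kim} applies global Fr\'echet regression to learned features. Theorem~1 of that paper states that DFNNs approximate the conditional Fr\'echet mean arbitrarily well, in probability under four assumptions and uniformly under six.

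This theorem is not an immediate consequence of the density of neural networks in the continuous functions, because the output layer of a DFNN has no free coefficients. It minimizes the least-squares projection of the conditional Fr\'echet objective onto the features. A good uniform approximant may lie in the span of the features without being close to this projection. Even for linear splines on triangulations, least-squares projections are not uniformly bounded in the supremum norm \citep{oswa}.

We choose features for which the projection is easy to control. For the indicator functions of small disjoint cells, the projection is a local average. Three ReLU layers produce continuous versions of such indicators that remain nonnegative and local and still sum to one exactly. A one-line diagonal dominance estimate then shows that the projection is about as accurate as a local average.

The version of \citet{kim} that we consulted does not include the proof of the theorem, and we know of no other proof, so we cannot compare arguments line by line. Our claim of simplicity rests on how little the present argument needs: a finite net, bounded convergence and the normal equations. These tools are classical, and their sources are credited in Section~\ref{sec:related} of the Supplement.

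Section~\ref{sec:method} recalls the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. The whole proof of the approximation theorem is in Section~\ref{sec:proof} of the Supplement. Section~\ref{sec:examples} contains two examples that the proof does not use.

\subsection*{Main Contributions}
\begin{itemize}
\item We obtain both parts of the universal approximation theorem from one explicit construction, without citing any approximation result.
\item The construction has three hidden layers at every accuracy, and we prove that its feature covariance is invertible. Uniform approximation holds on the support of the predictors without the two additional assumptions of \citet{kim}.
\item We show that the support cannot in general be replaced by a larger set, and that the two additional assumptions cannot be imposed together with constants independent of the accuracy.
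\end{itemize}

\section{The DFNN Model}\label{sec:method}

We follow the setting of \citet{kim}. The predictor $X$ takes values in $\D=[0,1]^p$, and the response $Y$ takes values in a separable metric space $(\Omega,d)$. The regression target is
\[
m_\oplus(x)\in\argmin_{\omega\in\Omega}M(\omega,x),\qquad
M(\omega,x)=\E\{d^2(Y,\omega)\mid X=x\}.
\]

Let $\sigma(a)=\max(a,0)$, applied to vectors coordinatewise. A network with $L$ hidden layers has parameters $\theta=(W_1,b_1,\dots,W_L,b_L)$ and computes
\[
g_0(x)=x,\qquad g_l(x)=\sigma\{W_lg_{l-1}(x)+b_l\}\in\R^{p_l},\quad l=1,\dots,L.
\]
The widths $p_l$ are chosen together with the network. Write $g=g_L$ for the last hidden layer, $\mu_\theta=\E\{g(X)\}$ and $\Sigma_\theta=\mathrm{Cov}\{g(X)\}$. When $\Sigma_\theta$ is positive definite, define
\begin{align}
s_\theta(x,x')&=1+\{g(x)-\mu_\theta\}^\top\Sigma_\theta^{-1}\{g(x')-\mu_\theta\},\nonumber\\
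\MN(\omega,x;\theta)&=\E\{s_\theta(x,X)\,d^2(Y,\omega)\}.\label{eq:obj}
\end{align}
The DFNN prediction $\mN(x;\theta)$ is any minimizer of $\MN(\cdot,x;\theta)$ over $\Omega$.

We denote by $S\subseteq\D$ the support of the law of $X$. Thus $S$ is compact, $\prob(X\in S)=1$, and every neighborhood of a point of $S$ has positive probability. Distances, balls and diameters in $\R^p$ refer to the norm $|x|_1=\sum_i|x_i|$.

\section{Theoretical Results}\label{sec:theory}

We first list the hypotheses of \citet{kim}, with their numbering.

\begin{assumption}\label{a1}
The minima defining $m_\oplus(x)$ and $\mN(x;\theta)$ are attained.
\end{assumption}

\begin{assumption}\label{a2}
For every network, $\Sigma_\theta$ is positive definite.
\end{assumption}

\begin{assumption}\label{a3}
For some integer $r\ge1$ and some $K>0$, all the functions $M(\omega,\cdot)$, $\omega\in\Omega$, belong to the Sobolev space $\mathcal W^{r,\infty}(\D)$, with derivatives of orders $0,\dots,r$ bounded by $K$.
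\end{assumption}

\begin{assumption}\label{a4}
For some $\rho_\star>0$ and all $0<\rho\le\rho_\star$,
\[
\Delta(\rho)=\inf_{x\in\D}\ \inf_{\omega:\,d\{\omega,m_\oplus(x)\}\ge\rho}\big[M(\omega,x)-M\{m_\oplus(x),x\}\big]>0.
\]
\end{assumption}

\begin{assumption}\label{a5}
The eigenvalues of the matrices $\Sigma_\theta$ have a common lower bound $\lambda_\star>0$.
\end{assumption}

\begin{assumption}\label{a6}
For some $W^\star\ge1$ and $B^\star>0$, the networks obey $\prod_{j=l}^L\|W_j\|_{\mathrm{op}}\le W^\star$ and $\|b_l\|\le B^\star$ for $1\le l\le L$.
\end{assumption}

The original Assumption~\ref{a1} also covers empirical minimizers, which are not needed here. In Assumption~\ref{a3}, Sobolev functions are taken to be continuous, as in \citet{kim}. We use only that $M$ is finite and that
\begin{equation}\label{eq:lip}
|M(\omega,x)-M(\omega,x')|\le K|x-x'|_1\qquad(\omega\in\Omega,\ x,x'\in\D).
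\end{equation}
Assumption~\ref{a4} converts an error in the objective into an error in its minimizer. Assumptions~\ref{a2}, \ref{a5} and~\ref{a6} require some interpretation, which we give in Remarks~\ref{rem:support} and~\ref{rem:scale}.

\begin{theorem}[{\citealp[Theorem~1]{kim}}]\label{thm:uat}
Let $\eps,\eps'>0$.
\begin{enumerate}[(i)]
\item If Assumptions~\ref{a1}--\ref{a6} hold, some network $\theta$ satisfies
\[
\sup_{x\in\D}d\{\mN(x;\theta),m_\oplus(x)\}<\eps.
\]
\item If Assumptions~\ref{a1}--\ref{a4} hold, some network $\theta$ satisfies
\[
\prob\big[d\{\mN(X;\theta),m_\oplus(X)\}\ge\eps\big]<\eps'.
\]
\end{enumerate}
\end{theorem}

The original statement also names a number $\delta>0$, which serves only to index the network. We deduce Theorem~\ref{thm:uat} from the following sharper result, which applies to every nonconstant $X$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{a3} holds and that $0<2h<\operatorname{diam}S$. There is a network $\theta$ with three hidden layers, depending only on $h$ and the law of $X$, such that $\Sigma_\theta$ is positive definite and
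\begin{equation}\label{eq:main}
|\MN(\omega,x;\theta)-M(\omega,x)|\le6Kh\qquad(\omega\in\Omega,\ x\in S).
\end{equation}
If Assumptions~\ref{a1} and~\ref{a4} also hold, $0<\rho\le\rho_\star$ and $12Kh<\Delta(\rho)$, then
\[
d\{\mN(x;\theta),m_\oplus(x)\}<\rho\qquad(x\in S).
\]
\end{theorem}

\begin{remark}\label{rem:support}
Taken literally, Assumption~\ref{a2} fails at $\theta=0$, where the features are constant. Our proof does not exploit this. It suffices to impose the assumption on those networks for which $1$ and the coordinates of $g$ are linearly independent as functions on $\D$. In this form the assumption is equivalent to $S=\D$. One implication is shown in the proof of Theorem~\ref{thm:uat}. The other holds because a continuous function that vanishes almost surely vanishes on $S$. For part~(ii), it is enough that $X$ is nonconstant, and this is necessary for any DFNN to be defined.
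\end{remark}

\begin{remark}\label{rem:scale}
Our proof does not use Assumptions~\ref{a5} and~\ref{a6}. They cannot hold for all parameter values, so they must be understood as conditions on the networks employed. The network of Theorem~\ref{thm:main} satisfies both, with constants depending on $h$. It can also be made to satisfy either one with prescribed constants. Indeed, for $c>0$, replacing $(W_l,b_l)$ by $(cW_l,c^lb_l)$ multiplies $g$ by $c^3$ and leaves $s_\theta$ unchanged. Large $c$ gives Assumption~\ref{a5}, and small $c$ gives Assumption~\ref{a6}.
\end{remark}

The next result shows that the qualifications in these two remarks are unavoidable.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}[(i)]
\item If $S\ne\D$, there is a conditional law of $Y$ given $X$, satisfying Assumptions~\ref{a3} and~\ref{a4}, for which the error at each point of $\D\setminus S$ is bounded away from zero over all DFNNs.
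\item There is a model with $S=\D$, satisfying Assumptions~\ref{a3} and~\ref{a4}, with the following property. For any fixed $\lambda_\star$, $W^\star$ and $B^\star$, there are $\eps,\eps'>0$ such that no network obeying the bounds in Assumptions~\ref{a5} and~\ref{a6} satisfies either conclusion of Theorem~\ref{thm:uat}.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:disc}

DFNNs are universal approximators because they can imitate local averaging over a partition. The features that do so depend only on the predictors, and the geometry of the response space matters only in the passage from objectives to minimizers.

The network we construct has widths $2pN$, $N$ and $N-1$, where $N$ is the size of an $h$-separated subset of $S$, so that $N\le\lceil p/h\rceil^p$. We make no attempt to reduce this size when $r>1$, and the slopes of the features depend on the law of $X$ in a way that we do not quantify. Like Theorem~\ref{thm:uat}, our results concern the population model. The estimation and generalization bounds of \citet{kim} are separate results and are not treated here.

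\appendix
\section*{Supplement}

\section{Review of Related Work}\label{sec:related}

\subsection{Neural Networks with Metric-Space-Valued Outputs}
The model and Theorem~\ref{thm:uat} are due to \citet{kim}. The closest other result is that of \citet{zhou}, who treat compact response spaces and targets that are Fr\'echet means with continuous nonnegative weights. They approximate the weights by the classical universal approximation theorem and then use continuity of the weighted mean. \citet{krat} and \citet{yuan} also obtain universality from networks that output weights on finitely many points. These arguments select the weights freely. In a DFNN the weights may be negative and are determined by the inverse feature covariance. \citet{mata} approximate the functions $M(\omega,\cdot)$, as we do, but fit a separate network for each candidate $\omega$.

\subsection{Least-Squares Projections and Partitions of Unity}
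The interpretation of the global Fr\'echet objective as a least-squares projection underlies \citet{pete} and is developed by \citet{bhat}. Projection onto cell indicators is the population form of the partitioning estimate \citep[Chapter~4]{gyor}. Bounding a projection in the supremum norm through its Gram matrix is a standard technique for splines, where diagonal dominance settles the piecewise linear case on an interval \citep{cies,boor}. Partitions of unity are a familiar tool in ReLU approximation \citep{yaro}. Ours is an additive variant of the telescoping construction in \citet[Theorem~2.13]{rudi}. What we add is the observation that this variant is represented exactly by a DFNN and can be made diagonally dominant for any law of $X$.

\section{Proofs of Theorems~\ref{thm:uat} and~\ref{thm:main}}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

All functions of $x$ are considered on $S$, and $\E v$ stands for $\E\{v(X)\}$.

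\medskip\noindent\emph{Step 1: The network.}
Choose a maximal set of points $z_1,\dots,z_N\in S$ with mutual distances greater than $h$; it is finite by compactness. The closed balls $B_j$ with centers $z_j$ and radius $h$ cover $S$, so $N\ge2$. The cell $A_j=B_j\setminus\bigcup_{k<j}B_k$ contains a neighborhood of $z_j$, and hence $\prob(X\in A_j)>0$. For $t\ge1/h$, put $u_0=1$ and, for $j=1,\dots,N$,
\[
\psi_j(x)=\sigma\{1+t(h-|x-z_j|_1)\},\qquad
u_j=\sigma(1-\psi_1-\dots-\psi_j),\qquad
\phi_j=u_{j-1}-u_j.
\]
Since $|a|=\sigma(a)+\sigma(-a)$, we obtain a network $\theta$ by taking the functions $\sigma\{\pm(x_i-z_{j,i})\}$ as the first hidden layer, the $\psi_j$ as the second, and $g=(u_1,\dots,u_{N-1})^\top$ as the third.

We have $\psi_j\ge1$ on $B_j$, so $u_N=0$ on $S$. Also $\psi_j(x)=0$ when $|x-z_j|_1\ge2h$. Therefore
\begin{equation}\label{eq:pou}
\phi_j\ge0,\qquad \sum_{j=1}^N\phi_j=1,\qquad \phi_j(x)=0\ \text{ if }|x-z_j|_1\ge2h.
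\end{equation}
As $u_j=\sum_{k>j}\phi_k$, the families $\{\phi_1,\dots,\phi_N\}$ and $\{1,u_1,\dots,u_{N-1}\}$ span the same space $V$.

The function $u_j$ vanishes on $B_1\cup\dots\cup B_j$ and tends to $1$ elsewhere as $t\to\infty$. Thus $\phi_j$ tends pointwise to the indicator of $A_j$. By bounded convergence, $\E\phi_j$ and $\E\phi_j^2$ both tend to $\prob(X\in A_j)>0$. Fix $t$ so large that
\begin{equation}\label{eq:dom}
\E\phi_j^2\ge\tfrac34\,\E\phi_j>0\qquad(j=1,\dots,N).
\end{equation}

\medskip\noindent\emph{Step 2: Diagonal dominance.}
Let $v=\sum_kc_k\phi_k$, and choose $j$ with $|c_j|$ maximal. By Eqs.~\eqref{eq:pou} and~\eqref{eq:dom},
\[
|\E(\phi_jv)|\ge|c_j|\big[\E\phi_j^2-\E\{\phi_j(1-\phi_j)\}\big]\ge\tfrac12|c_j|\,\E\phi_j.
\]
Consequently
\begin{equation}\label{eq:stab}
\sup_S|v|\le\max_k|c_k|\le2\max_j\frac{|\E(\phi_jv)|}{\E\phi_j}.
\end{equation}
In particular, $v(X)=0$ almost surely forces all $c_k=0$. Hence $V$ has dimension $N$ modulo almost sure equality, and $1,u_1(X),\dots,u_{N-1}(X)$ are linearly independent random variables. This says that $\Sigma_\theta$ is positive definite.

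\medskip\noindent\emph{Step 3: The objective.}
Fix $\omega\in\Omega$, and write $f=M(\omega,\cdot)$ and $F=\MN(\omega,\cdot\,;\theta)$. Conditioning on $X$ in Eq.~\eqref{eq:obj} gives
\[
F(x)=\E f+\{g(x)-\mu_\theta\}^\top\Sigma_\theta^{-1}\E\{(g-\mu_\theta)f\}.
\]
Thus $F\in V$, $\E F=\E f$ and $\E\{(g-\mu_\theta)F\}=\E\{(g-\mu_\theta)f\}$. Since $\phi_j\in V$, it follows that $\E(\phi_jF)=\E(\phi_jf)$ for every $j$.

Let $f_0=\sum_kf(z_k)\phi_k\in V$. By Eqs.~\eqref{eq:lip} and~\eqref{eq:pou}, $|f-f_0|\le2Kh$ on $S$. Applying Eq.~\eqref{eq:stab} to $v=F-f_0$, we get
\[
\sup_S|F-f_0|\le2\max_j\frac{|\E\{\phi_j(f-f_0)\}|}{\E\phi_j}\le4Kh.
\]
The triangle inequality yields Eq.~\eqref{eq:main}.

\medskip\noindent\emph{Step 4: The minimizer.}
Let $x\in S$ and $\omega=\mN(x;\theta)$. By Eq.~\eqref{eq:main} and the minimality of $\omega$,
\begin{align*}
M(\omega,x)&\le\MN(\omega,x;\theta)+6Kh\le\MN\{m_\oplus(x),x;\theta\}+6Kh\\
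&\le M\{m_\oplus(x),x\}+12Kh.
\end{align*}
Since $12Kh<\Delta(\rho)$, Assumption~\ref{a4} gives $d\{\omega,m_\oplus(x)\}<\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:uat}}

Assumption~\ref{a2} implies $S=\D$. Otherwise, take $z\in\D\setminus S$, at distance $a>0$ from $S$. The network with two hidden layers and the single final node $\sigma(a-|x-z|_1)$ is nonconstant on $\D$ but vanishes on $S$, so its variance is zero.

Apply Theorem~\ref{thm:main} with $\rho=\min(\eps/2,\rho_\star)$ and $h$ sufficiently small. The error is then at most $\eps/2$ throughout $S=\D$. This proves part~(i), and shows that the event in part~(ii) has probability zero. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{sec:examples}

In both examples, the conditional law of $Y$ given $X=x$ is a point mass at some $m(x)$. Then $M(\omega,x)=d^2\{m(x),\omega\}$, so $m_\oplus=m$ and Assumption~\ref{a4} holds with $\Delta(\rho)\ge\rho^2$. We also use the identity $\E\{s_\theta(x,X)\}=1$.

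\subsection{Points Outside the Support}
Take $\Omega=[0,1]$ and $m(x)=\min\{1,\operatorname{dist}(x,S)\}$. Assumption~\ref{a3} holds with $r=1$ and $K=2$. Since $Y=0$ almost surely, every DFNN has $\MN(\omega,x;\theta)=\omega^2$ and predicts $0$. Its error at $x\in\D\setminus S$ is $m(x)>0$. This proves part~(i).

\subsection{Fixed Eigenvalue and Weight Bounds}
Let $X$ be uniform on $[0,1]$, and let $\Omega$ be the closed unit ball of $\ell^2$, with standard basis $e_1,e_2,\dots$. Set
\[
m(x)=\sum_{k\ge1}2^{-k}\cos(\pi kx)\,e_k.
\]
This curve lies in $\Omega$ and has Lipschitz constant at most $\pi(\sum_kk^24^{-k})^{1/2}<3$. Hence Assumption~\ref{a3} holds with $r=1$ and $K=12$.

Suppose that a network obeys the bounds in Assumptions~\ref{a5} and~\ref{a6}. Its last hidden layer $g$ is $W^\star$-Lipschitz, so
\[
p_L\lambda_\star\le\operatorname{tr}\Sigma_\theta\le\E\|g(X)-g(1/2)\|^2\le(W^\star)^2/12.
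\]
Thus $p_L+1<q$, where $q=\lfloor(W^\star)^2/(12\lambda_\star)\rfloor+2$ does not depend on the network.

Put $y(x)=\E\{s_\theta(x,X)Y\}$. By the definition of $s_\theta$, all the vectors $y(x)$ lie in one subspace $H$ of dimension at most $p_L+1$. Up to a term that does not involve $\omega$, the objective $\MN(\omega,x;\theta)$ equals $\|\omega-y(x)\|^2$. Its unique minimizer over $\Omega$ is $y(x)/\max\{1,\|y(x)\|\}$, which also lies in $H$.

Choose a unit vector $v\in\operatorname{span}(e_1,\dots,e_q)$ orthogonal to $H$. The error $Z=d\{\mN(X;\theta),m(X)\}$ satisfies
\[
\E Z^2\ge\E\langle m(X),v\rangle^2=\frac12\sum_{k=1}^q4^{-k}v_k^2\ge\frac12\,4^{-q}.
\]
Since $Z\le2$, we also have $\E Z^2\le\eps^2+4\,\prob(Z\ge\eps)$. With $\eps=2^{-q-1}$, these inequalities give $\prob(Z\ge\eps)\ge4^{-q-2}$. Both conclusions of Theorem~\ref{thm:uat} therefore fail for this $\eps$ and $\eps'=4^{-q-2}$. This proves part~(ii). \qed

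\end{document}
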